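# On the Regularizers That Make the Inexact Tikhonov Method Converge for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider solvable pseudomonotone equilibrium problems whose bifunction is upper semicontinuous in the first variable, and lower semicontinuous and convex in the second. No weak continuity is assumed. We ask which regularizers make the inexact Tikhonov method well defined and strongly convergent for all these problems. Necessary and sufficient conditions are obtained for two classes of regularizers: those generated by a convex function on a metric space in which distances to convex sets are convex, and weakly coercive ones, possibly nonmonotone, on a convex subset of a Banach space. In both classes, the method works for all such problems if and only if its trajectories converge for all solvable Lipschitz convex minimization problems. For strongly convex regularization of quasimonotone problems with a dual solution, we also exhibit a convergent selection of regularized solutions.

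*2020 Mathematics Subject Classification.* 47J06, 47J20, 49J40, 90C33.

*Key words.* Pseudomonotone equilibrium problem, inexact Tikhonov regularization, convex structure, Kadec property, class $(S_+)$.

## 1. Introduction

In what follows, $(K,d)$ is a nonempty metric space with a convex structure, as defined in Section 2. The basic example is a convex subset of a Banach space. Convergence, closedness, compactness and semicontinuity refer to the metric unless the word "weak" is added, and $\rightharpoonup$ denotes weak convergence. Every bifunction maps $K\times K$ into $\mathbb R$ and vanishes on the diagonal.

A bifunction $f$ defines the equilibrium problem $EP(K,f)$,
$$\text{find } x\in K \text{ with } f(x,y)\ge 0\quad \forall y\in K, \tag{1}$$
and its dual,
$$\text{find } x\in K \text{ with } f(y,x)\le 0\quad \forall y\in K. \tag{2}$$
We write $SEP(K,f)$ and $SDEP(K,f)$ for the two solution sets. Minimization problems, variational inequalities and Nash games all take the form (1); see [8].

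The Tikhonov method replaces $f$ by $f+\varepsilon g$, where $g$ is a regularizing bifunction. One solves the new problem up to an error $\delta$ and lets $\varepsilon$ and $\delta/\varepsilon$ tend to zero. For monotone variational inequalities the method goes back to Browder [11]. If $f$ is only pseudomonotone, then $f+\varepsilon g$ need not be pseudomonotone and may have several solutions. This case was studied by Tam, Yao and Yen [25] for variational inequalities, and by Hung and Muu [19, 20] for equilibrium problems.

Our starting point is [20, Theorem 3.4]. There $K$ is a closed convex subset of a Hilbert space and $g(x,y)=\langle x-x^g,y-x\rangle$ for a guess $x^g$. The problem is solvable and pseudomonotone, $f(\cdot,y)$ is weakly upper semicontinuous, and $f(x,\cdot)$ is lower semicontinuous and convex. The theorem states that approximate regularized solutions exist and converge strongly to the solution nearest to $x^g$.

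Further Hilbert space results are given in [15, 24]. Alleche, Rădulescu and Sebaoui [1] allow strictly pseudomonotone regularizers. Bianchi, Kassay and Pini [6] treat reflexive spaces and operators that are pseudomonotone in the sense of Brézis, which is a condition on weakly convergent sequences. In Hadamard spaces, convergence of resolvents, when they exist, is studied in [22], and their existence for monotone bifunctions in [23]. Proximal methods for strongly quasiconvex problems are analysed in [14]. Regularization on spaces of measures appears in [5, 10].

These works provide sufficient conditions for convergence. Our purpose is to determine the regularizers that work. Call $g$ *admissible* if, for every solvable pseudomonotone $f$ with the semicontinuity and convexity properties stated in the abstract, the regularized problems have nonempty compact solution sets and all inexact trajectories converge to the solution selected by $g$. (Definition 3.1 covers slightly more bifunctions $f$.) For regularizers in the sense of Definition 2.3, we prove the following.

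- Suppose that distances to convex sets are convex and $g(x,y)=\psi(y)-\psi(x)$. Then $g$ is admissible if and only if its trajectories converge for every solvable Lipschitz convex minimization problem. This is also equivalent to a stability property of $g$ alone (Theorem 3.9). No linearity, completeness or compactness is assumed.
- In a Banach space, the same reduction to convex minimization holds for every weakly coercive regularizer, monotone or not, and admissibility is equivalent to two explicit conditions (Theorem 3.10).
- In particular, the squared norm of a Banach space is admissible exactly when the space is reflexive, strictly convex and Kadec–Klee. A bounded, demicontinuous, coercive operator on a reflexive space is admissible exactly when it is strictly pseudomonotone and of class $(S_+)$.

The stability property is sufficient in every metric space with a convex structure (Theorem 3.5). This contains the convergence theorem of [20], without its weak semicontinuity hypothesis. Outside the two classes above we prove only sufficiency, and our necessity proofs use inexact trajectories.

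The explicit conditions are familiar in other roles. They describe the spaces of Fan and Glicksberg [17], long used for linear ill-posed problems [21], a variant of the strongly rotund functions of Borwein and Lewis [9], and Browder's class $(S_+)$ [12]. Our contribution is that they characterize convergence for the whole pseudomonotone class.

Section 2 collects definitions and tools. Section 3 treats, in turn, sufficiency, the characterizations, quasimonotone problems and multivalued variational inequalities.

## 2. Preliminaries

We use a variant of simplicial convexity [7]. Let $\Delta_n$ be the standard $n$-simplex.

**Definition 2.1.** A *convex structure* on $K$ assigns to each finite tuple $Y=(y_0,\dots,y_n)$ in $K$ a continuous map $\sigma_Y:\Delta_n\to K$ sending the $j$th vertex to $y_j$. A set $C$ is *convex* if $\sigma_Y(\Delta_n)\subset C$ for all tuples $Y$ in $C$. A function $u:K\to\mathbb R$ is *convex* if $u(\sigma_Y(\lambda))\le\sum_j\lambda_ju(y_j)$ for all $Y$ and $\lambda$.

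We put $[x,y]_t:=\sigma_{(x,y)}(1-t,t)$. Sublevel sets of convex functions are convex, as are intersections of convex sets. One characterization will require the property

(D) $d(\cdot,C)$ is convex for every nonempty convex set $C\subset K$.

**Definition 2.2.** A bifunction $f$ is

a) *strongly monotone* if $f(x,y)+f(y,x)\le-\beta d(x,y)^2$ for some $\beta>0$ and all $x,y$;

b) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

c) *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$.

Our assumptions on $f$ are:

$(B_1)$ $f(\cdot,y)$ is upper semicontinuous for each $y$;

$(B_2)$ $f(x,\cdot)$ is lower semicontinuous and convex for each $x$;

$(B_3)$ $f$ is quasimonotone and $\emptyset\ne SEP(K,f)\subset SDEP(K,f)$.

Every solvable pseudomonotone problem satisfies $(B_3)$. Under $(B_2)$, the set
$$H(x):=\{y\in K: f(x,y)\le0\}$$
is closed and convex, and it contains $x$.

**Definition 2.3.** A *regularizer* is a bifunction $g$ satisfying $(B_1)$, $(B_2)$ and
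$$b(y):=\sup_{x\in K}g(x,y)<\infty\quad\forall y\in K.$$
A *potential* is a lower semicontinuous convex function $\psi:K\to\mathbb R$ that is bounded below. It generates the regularizer $g_\psi(x,y):=\psi(y)-\psi(x)$. A potential is *strong* if its sublevel sets are complete and, for some $\kappa>0$,
$$\psi([x,y]_{1/2})\le\tfrac12\psi(x)+\tfrac12\psi(y)-\kappa d(x,y)^2\quad\forall x,y\in K. \tag{3}$$

**Example 2.4.** a) On a convex subset of a Banach space we always take $\sigma_Y(\lambda)=\sum\lambda_jy_j$. Then (D) holds. For instance, let $K$ consist of the probability measures of finite relative entropy with respect to a fixed one, with the total variation norm. The relative entropy is a strong potential, by Pinsker's inequality and the parallelogram identity for entropy [13].

b) On a closed convex subset of a Hadamard space, that is, a complete CAT(0) space, define $\sigma_Y$ recursively as in [22, 23]. For $\lambda_n<1$, the point $\sigma_Y(\lambda)$ has parameter $\lambda_n$ on the geodesic from $\sigma_{(y_0,\dots,y_{n-1})}((\lambda_j/(1-\lambda_n))_{j<n})$ to $y_n$. This gives the usual geodesic convexity. Property (D) holds, and $\frac12d(\cdot,x^g)^2$ is a strong potential [4].

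c) On the Wasserstein space $(\mathcal P_2(\mathbb R^m),W_2)$, fix $x^g$ and use generalized geodesics [2]. For each $Y$, choose by gluing random vectors $Z,Z_0,\dots,Z_n$ such that $(Z,Z_j)$ is an optimal coupling of $x^g$ and $y_j$. Let $\sigma_Y(\lambda)$ be the law of $\sum\lambda_jZ_j$. Since $W_2^2(x^g,\sigma_Y(\lambda))\le\mathbb E|Z-\sum\lambda_jZ_j|^2$, convexity of the square and the parallelogram law show that $\frac12W_2^2(\cdot,x^g)$ is a strong potential.

The next two propositions are Minty's argument and the usual KKM argument in this setting.

**Proposition 2.5.** *Let $f$ satisfy $(B_1)$ and $(B_2)$. If $f(p,y)<0$, then $f([p,y]_t,p)>0$ for all small $t>0$. Consequently $SDEP(K,f)\subset SEP(K,f)$. Under $(B_3)$ these sets are equal, closed and convex.*

*Proof.* Put $p_t=[p,y]_t$. By $(B_1)$, $f(p_t,y)<0$ for small $t$. The first claim follows from
$$0=f(p_t,p_t)\le(1-t)f(p_t,p)+tf(p_t,y).$$
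The rest follows because $SDEP(K,f)=\bigcap_xH(x)$. ∎

**Proposition 2.6.** *Let $h$ satisfy $(B_1)$ and $(B_2)$, and let $Y\subset K$ be finite and nonempty. Then some $x\in K$ satisfies $h(x,y)\ge0$ for all $y\in Y$. In a Banach space, some $x\in\operatorname{co}Y$ satisfies this for all $y\in\operatorname{co}Y$.*

*Proof.* Enumerate $Y$. The sets $A_j=\{\lambda: h(\sigma_Y(\lambda),y_j)\ge0\}$ are closed. Since $0\le\sum_j\lambda_jh(\sigma_Y(\lambda),y_j)$, each $\lambda$ lies in some $A_j$ with $\lambda_j>0$. The KKM lemma gives $\lambda\in\bigcap_jA_j$, and we take $x=\sigma_Y(\lambda)$. The last assertion is Ky Fan's inequality [16] on $\operatorname{co}Y$. ∎

**Proposition 2.7.** (Eberlein–Šmulian; see [18].) *If $A$ is a relatively weakly compact subset of a Banach space, then each point of its weak closure is the weak limit of a sequence in $A$.*

Recall that an *ultranet* is a net which, for each set, lies eventually in that set or eventually in its complement. Every net has an ultra-subnet, and an ultranet in a compact space converges. A net converges to $x$ if all its ultra-subnets do.

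## 3. Main results

### 3.1. Inexact Tikhonov regularization with a stable regularizer

Let $g$ be a regularizer and put $f_\varepsilon:=f+\varepsilon g$. A *trajectory* of $f$ is a sequence $\{x^k\}\subset K$ such that
$$f_{\varepsilon_k}(x^k,y)\ge-\delta_k\quad\forall y\in K, \tag{4}$$
for some $\varepsilon_k>0$ and $\delta_k\ge0$ with $\varepsilon_k\to0$ and $\delta_k/\varepsilon_k\to0$. We abbreviate $S:=SEP(K,f)$.

**Definition 3.1.** The regularizer $g$ is *admissible* if, for every $f$ satisfying $(B_1)$–$(B_3)$,

a) $SEP(K,f_\varepsilon)$ is nonempty and compact for each $\varepsilon>0$;

b) $EP(S,g)$ has exactly one solution $x^*$, and every trajectory of $f$ converges to $x^*$.

For $g=g_\psi$, the point $x^*$ is the minimizer of $\psi$ on $S$.

**Definition 3.2.** The regularizer $g$ is *stable* if the following holds for every family $\mathcal C$ of closed convex subsets of $K$ with $C:=\bigcap\mathcal C\ne\emptyset$. A net $\{x_i\}$ converges whenever it lies eventually in each member of $\mathcal C$ and
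$$\liminf_i g(x_i,y)\ge0\quad\forall y\in C. \tag{5}$$
The intersection of the empty family is $K$.

The following lemma replaces weak upper semicontinuity. It is related in spirit to the use of local dual solutions by Aussel and Hadjisavvas [3].

**Lemma 3.3.** *Let $f$ be quasimonotone and satisfy $(B_1)$ and $(B_2)$. For an ultranet $\{x_i\}$ in $K$, put*
$$L:=\{y\in K: f(x_i,y)\le0\text{ eventually}\},\qquad C:=\bigcap_{y\in K\setminus L}H(y). \tag{6}$$

a) *For each $y\in K\setminus L$, the net lies eventually in $H(y)$.*

b) *If $(B_3)$ holds, then $S\subset C\cap L$. Moreover, for each $p\in C\setminus L$ there is $y\in K$ such that $[p,y]_t\in L$ for all small $t>0$.*

*Proof.* a) If $y\notin L$, the ultranet property gives $f(x_i,y)>0$ eventually. Hence $f(y,x_i)\le0$ eventually.

b) Points of $S$ solve (2), so they belong to both $C$ and $L$. If $p\in C\setminus L$, then $p\notin S$, and thus $f(p,y)<0$ for some $y$. By Proposition 2.5, $p\notin H([p,y]_t)$ for small $t>0$. Since $p\in C$, this forces $[p,y]_t\in L$. ∎

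We treat existence and convergence together. Call a net $\{x_i\}$ *approximating* if
$$f(x_i,y)+\varepsilon_ig(x_i,y)\ge-\varepsilon_i\eta_i\quad\forall y\in K_i, \tag{7}$$
where $\varepsilon_i>0$, $0\le\eta_i\to0$, and the sets $K_i\subset K$ eventually contain any given point of $K$. We do not require $\varepsilon_i\to0$. Subnets of approximating nets are approximating.

**Lemma 3.4.** *Let $f$ satisfy $(B_1)$–$(B_3)$. Suppose that every approximating ultranet converges and that $EP(S,g)$ has at most one solution. Then a) and b) of Definition 3.1 hold for $f$. In a Banach space, it suffices to consider ultranets for which $K_i$ is convex and contains $x_i$.*

*Proof.* Fix $\varepsilon>0$ and direct the nonempty finite sets $Y\subset K$ by inclusion. Proposition 2.6, applied to $f_\varepsilon$, yields an approximating net with $\eta_Y=0$ and $K_Y=Y$. In a Banach space we take $K_Y=\operatorname{co}Y$ instead. An ultra-subnet converges, and its limit solves $EP(K,f_\varepsilon)$ by $(B_1)$.

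The set $SEP(K,f_\varepsilon)$ is closed, and every net in it is approximating with $K_i=K$. Hence it is compact. This proves a), and shows that trajectories exist.

A trajectory is also approximating with $K_i=K$. Let $x$ be the limit of one of its ultra-subnets. From (4),
$$f(x^k,y)\ge-\delta_k-\varepsilon_kb(y)\quad\forall y\in K,$$
so $x\in S$. For $y\in S$ we have $f(x^k,y)\le0$, hence $g(x^k,y)\ge-\delta_k/\varepsilon_k$, and so $g(x,y)\ge0$. Thus $x$ is the unique solution of $EP(S,g)$. All ultra-subnets have this limit, which proves b). ∎

**Theorem 3.5.** *On a metric space with a convex structure, every stable regularizer is admissible.*

*Proof.* Let $f$ satisfy $(B_1)$–$(B_3)$. A sequence alternating between two solutions of $EP(S,g)$ satisfies (5) with $\mathcal C=\{S\}$. By stability it converges, so the two solutions coincide.

Let $\{x_i\}$ be an approximating ultranet, and define $L$ and $C$ by (6). By (7), each $q\in L$ satisfies $g(x_i,q)\ge-\eta_i$ eventually. For $p\in C\setminus L$, take $y$ from Lemma 3.3.b). For each small $t>0$ we then have, eventually,
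$$-\eta_i\le g(x_i,[p,y]_t)\le(1-t)g(x_i,p)+tb(y).$$
Taking the lower limit in $i$ and then letting $t\downarrow0$ gives $\liminf_ig(x_i,p)\ge0$.

Thus (5) holds on all of $C$, and $C\supset S\ne\emptyset$. By Lemma 3.3.a), stability applies to the family $\{H(y):y\in K\setminus L\}$. The net therefore converges, and Lemma 3.4 completes the proof. ∎

**Proposition 3.6.** a) *Let $\psi$ be a strong potential. Suppose that a net $\{x_i\}$ with $\limsup_i\psi(x_i)<\infty$ lies eventually in each member of a family $\mathcal C$ of closed convex sets. Then $C=\bigcap\mathcal C$ is nonempty, and the net converges if (5) holds for $g_\psi$. In particular, $g_\psi$ is stable.*

b) *On a closed convex subset of a Hadamard space or of a reflexive Banach space, every strongly monotone bifunction $g$ satisfying $(B_1)$ and $(B_2)$ is a stable regularizer.*

*Proof.* a) Add $K$ and all finite intersections to $\mathcal C$. The number $\rho:=\sup_{D\in\mathcal C}\inf_D\psi$ is finite. The nonempty closed sets
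$$E(D,\eta):=D\cap\{\psi\le\rho+\eta\},\qquad D\in\mathcal C,\ \eta>0,$$
form a filter base. If $\inf_D\psi\ge\rho-\eta$, then (3) gives $\operatorname{diam}E(D,\eta)\le\sqrt{2\eta/\kappa}$. By completeness of the sublevel sets, the filter base converges to a point $p$ common to all its members. Thus $p\in C$ and $\psi(p)\le\rho$. Under (5), $\limsup_i\psi(x_i)\le\rho$. The net then lies eventually in each $E(D,\eta)$, so it converges to $p$.

b) Fix $y$ and choose $r>0$ such that $g(y,\cdot)\ge-1$ within distance $r$ of $y$. By convexity, $g(y,x)\ge-1-d(x,y)/r$ for all $x$. Hence
$$g(x,y)\le1+d(x,y)/r-\beta d(x,y)^2.$$
So $g$ is a regularizer, and any net as in Definition 3.2 is eventually bounded.

Pass to an ultra-subnet. The closed convex sets that eventually contain it have a common point $p$, which lies in $C$. This follows from weak compactness in the Banach case, and from a) with a squared distance in the Hadamard case. For $c>0$, the closed convex set $\{g(p,\cdot)\le-c\}$ omits $p$, so the ultranet lies eventually outside it. Therefore $\liminf_ig(p,x_i)\ge0$. Together with (5) and
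$$\beta d(x_i,p)^2\le-g(x_i,p)-g(p,x_i),$$
this gives $x_i\to p$. By (5) and $(B_1)$, $p$ solves $EP(C,g)$, which has at most one solution. All ultra-subnets thus have the same limit. ∎

**Remark 3.7.** (i) For $g(x,y)=\langle x-x^g,y-x\rangle$ we obtain the existence and convergence assertions of [20, Theorem 3.4] under $(B_1)$. This is a strictly weaker hypothesis. On $\ell^2$, with basis $e_0,e_1,\dots$, the bifunction
$$f(x,y)=(1+\|x\|^2)(x_0-1)(y_0-x_0)$$
is continuous and pseudomonotone, and $e_0$ is a solution. However, $e_k\rightharpoonup0$ and $f(e_k,-e_0)=2>f(0,-e_0)$ for $k\ge1$.

(ii) Quasimonotonicity cannot be deleted from $(B_3)$. In $\ell^2$, put $v^k=(e_0+e_k)/4$ and $\theta_k(x)=(1-10\|x-v^k\|)_+$ for $k\ge1$, and let
$$F(x)=\Big(1-\sum_k\theta_k(x)\Big)(x-e_0)-\sum_k\theta_k(x)\frac{v^k}{k}.$$
The supports of the $\theta_k$ are uniformly separated, so $F$ is continuous. On the $k$th support, $\langle v^k,e_0-x\rangle\ge\frac18-\frac1{10}\|v^k\|>0$. Hence $\langle F(x),x-e_0\rangle>0$ for $x\ne e_0$, and both (1) and (2) have the solution set $\{e_0\}$ for $f(x,y)=\langle F(x),y-x\rangle$. Yet $F(v^k)+v^k/k=0$, so $\{v^k\}$ is a divergent trajectory for $g(x,y)=\langle x,y-x\rangle$.

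### 3.2. Characterization of admissible regularizers

We say that $g$ *passes the convex test* if, for every Lipschitz convex function $\varphi:K\to\mathbb R$ attaining its minimum, every trajectory of $f(x,y)=\varphi(y)-\varphi(x)$ converges. The test does not ask that trajectories exist. These bifunctions are pseudomonotone and satisfy $(B_1)$–$(B_3)$, so every admissible regularizer passes the test.

For the converse we need to realize a prescribed sequence as a trajectory.

**Lemma 3.8.** *Let $z,v^1,v^2,\ldots\in K$ and $0\le\eta_k\to0$. Suppose that there are Lipschitz convex functions $\varphi_k:K\to[0,\infty)$ such that*
$$\varphi_k(z)=0,\qquad\varphi_j(v^k)=0\ \ (j\le k),\qquad g(v^k,y)+\varphi_k(y)\ge-\eta_k\ \ (y\in K). \tag{8}$$
*If $g$ passes the convex test, then $\{v^k\}$ converges.*

*Proof.* Choose $\varepsilon_j>0$ recursively so that
$$\varepsilon_j(1+\operatorname{Lip}\varphi_j)\le2^{-j},\qquad\varepsilon_j\varphi_j(v^k)\le2^{-j}\varepsilon_k\quad(k<j).$$
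Then $\varphi:=\sum_j\varepsilon_j\varphi_j$ is finite, Lipschitz and convex, and $z$ minimizes it. Moreover, $\varphi\ge\varepsilon_k\varphi_k$ and $\varphi(v^k)\le2^{-k}\varepsilon_k$. Therefore
$$\varphi(y)-\varphi(v^k)+\varepsilon_kg(v^k,y)\ge-\varepsilon_k(\eta_k+2^{-k})\quad\forall y\in K,$$
so $\{v^k\}$ is a trajectory. ∎

**Theorem 3.9.** *Suppose that $K$ has property* (D) *and that $\psi$ is a potential. The following are equivalent:*

a) *$g_\psi$ is admissible;*

b) *$g_\psi$ passes the convex test;*

c) *$g_\psi$ is stable.*

*Proof.* Only b) ⇒ c) remains to be proved. Let $\mathcal C$, $C$ and $\{x_i\}$ be as in Definition 3.2, and fix $z\in C$. We may assume that $\mathcal C$ contains $K$ and is closed under finite intersections. Put
$$D^s:=\{x\in K:d(x,D)\le s\},\qquad\rho:=\sup_{D\in\mathcal C,\ s>0}\ \inf_{D^s}\psi.$$
Then $\inf_K\psi\le\rho\le\psi(z)$. Choose $D_1\supset D_2\supset\cdots$ in $\mathcal C$ and $s_1\ge s_2\ge\cdots>0$ such that $\psi\ge\rho-1/k$ on $D_k^{2s_k}$. Define
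$$E_k:=D_k^{s_k}\cap\{\psi\le\rho+1/k\}.$$
The infimum of $\psi$ on $(D\cap D_k)^{\min\{s,s_k\}}$ is at most $\rho$. Hence
$$E_k\cap D^s\ne\emptyset\quad\text{for all }k,\ D\in\mathcal C,\ s>0. \tag{9}$$

By (D), the functions
$$\varphi_k:=\frac{\rho-\inf_K\psi}{s_k}\,\big(d(\cdot,D_k)-s_k\big)_+$$
are Lipschitz and convex. Considering separately the points inside and outside $D_k^{2s_k}$, we get $\psi+\varphi_k\ge\rho-1/k$ on $K$. Also, $\varphi_j$ vanishes at $z$, and on $E_k$ for $k\ge j$. Thus every selection $v^k\in E_k$ satisfies (8) with $\eta_k=2/k$, and converges by Lemma 3.8.

Taking odd terms from one selection and even terms from another shows that all selections have the same limit $p$. It follows that
$$\sup_{v\in E_k}d(v,p)\to0. \tag{10}$$
By (9), $p\in D^s$ for all $D\in\mathcal C$ and $s>0$, so $p\in C$. Lower semicontinuity gives $\psi(p)\le\rho$. Now (5), with $y=p$, yields $\limsup_i\psi(x_i)\le\rho$. The net therefore lies eventually in each $E_k$, and it converges by (10). ∎

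In a Banach space we can also treat regularizers that have no potential. We call $g$ *weakly coercive* if, for each $z\in K$, the set $\{x:g(x,z)\ge-1\}$ lies in a weakly compact subset of $K$. When $K$ is closed and the space is reflexive, this just means that these sets are bounded. Writing $[x,y]$ for the segment, we put
$$\hat g(x,y):=\min_{w\in[x,y]}g(x,w)\le0.$$

**Theorem 3.10.** *Let $K$ be a convex subset of a Banach space $X$, and let $g$ be a weakly coercive regularizer. The following are equivalent:*

a) *$g$ is admissible;*

b) *$g$ passes the convex test;*

c) *both of the following hold in $K$:*

$(G_1)$ *if $\hat g(x,y)=\hat g(y,x)=0$, then $x=y$;*

$(G_2)$ *if $v^k\rightharpoonup v$ and $\hat g(v^k,v)\to0$, then $v^k\to v$.*

*Proof.* We already know that a) ⇒ b).

b) ⇒ c). We start with a construction. Suppose that $g(v^k,\cdot)>-\eta_k$ on a segment $I_k\subset K$. By lower semicontinuity, the compact set $I_k\times\{-\eta_k\}$ misses the closure in $X\times\mathbb R$ of the epigraph of $g(v^k,\cdot)$. These two convex sets can be strictly separated, and the separating hyperplane is not vertical because $I_k\subset K$. We obtain a continuous affine function $\ell_k$ with
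$$\ell_k\le g(v^k,\cdot)\ \text{ on }K,\qquad\ell_k>-\eta_k\ \text{ on }I_k.$$
The Lipschitz convex function $\varphi_k:=(-\ell_k-\eta_k)_+$ vanishes on a weak neighbourhood of $I_k$, and $g(v^k,\cdot)+\varphi_k\ge-\eta_k$ on $K$.

To prove $(G_1)$, let $v^k$ alternate between $x$ and $y$, and take $I_k=[x,y]$, $\eta_k=1/k$ and $z=x$. Then (8) holds, so Lemma 3.8 gives $x=y$.

Suppose that $(G_2)$ fails. After passing to a subsequence, we have $v^k\rightharpoonup v$, $\hat g(v^k,v)\to0$ and $\inf_k\|v^k-v\|>0$. Take
$$I_k=[v^k,v],\qquad\eta_k=1/k-\hat g(v^k,v),\qquad z=v.$$
Each $\varphi_j$ vanishes at $v$, at $v^j$, and at $v^k$ for all large $k$. A further subsequence therefore satisfies (8). By Lemma 3.8 it converges in norm, necessarily to $v$. This is a contradiction.

c) ⇒ a). Let $f$ satisfy $(B_1)$–$(B_3)$. Since $S$ is convex, $(G_1)$ shows that $EP(S,g)$ has at most one solution. Let $\{x_i\}$ be an approximating ultranet with $K_i$ convex and $x_i\in K_i$. Define $L$ and $C$ by (6).

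For $q\in L$ we eventually have $[x_i,q]\subset K_i\cap H(x_i)$. So (7) gives
$$\hat g(x_i,q)\ge-\eta_i\quad\text{eventually, for each }q\in L. \tag{11}$$
Taking $q\in S$ and using weak coercivity, we see that the net lies eventually in a weakly compact subset of $K$. Hence $x_i\rightharpoonup p\in K$. Relatively closed convex subsets of $K$ are relatively weakly closed, so $p\in C$ by Lemma 3.3.a).

We claim that $\hat g(x_i,p)\to0$. If $p\in L$, this follows from (11). Otherwise take $y$ from Lemma 3.3.b), and fix a small $t\in(0,1)$, so that $q=(1-t)p+ty\in L$. For $w=(1-s)x_i+sp$ with $s\in[0,1]$, put $\tau=st/(1-t+st)$. Then $0\le\tau\le t$ and
$$(1-\tau)w+\tau y=\frac{(1-t)(1-s)x_i+sq}{1-t+st}\in[x_i,q].$$
Whenever the inequality in (11) holds, convexity gives $-\eta_i\le(1-\tau)g(x_i,w)+\tau b(y)$. Since $b(y)\ge0$, it follows that
$$\hat g(x_i,p)\ge-\frac{\eta_i+tb(y)}{1-t}\quad\text{eventually}.$$
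As $t$ is arbitrarily small, the claim holds.

Suppose that the ultranet does not converge to $p$ in norm. Then $\|x_i-p\|\ge c$ eventually, for some $c>0$. For large $i_0$, the set $\{(x_i,\hat g(x_i,p)):i\ge i_0\}$ is relatively weakly compact in $X\times\mathbb R$, and $(p,0)$ lies in its weak closure. Proposition 2.7 provides a sequence with $v^k\rightharpoonup p$, $\hat g(v^k,p)\to0$ and $\|v^k-p\|\ge c$. This contradicts $(G_2)$. So the ultranet converges, and Lemma 3.4 applies. ∎

The test problems are pseudomonotone. Hence both theorems remain true if Definition 3.1 is restricted to pseudomonotone $f$.

**Corollary 3.11.** *Let $K$ be a convex subset of a Banach space $X$, and let $\psi$ be a potential whose sublevel sets are closed in $X$. Then $g_\psi$ is admissible if and only if*

(i) *the sublevel sets of $\psi$ are weakly compact;*

(ii) *$\psi$ is not constant on any nondegenerate segment;*

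(iii) *$v^k\rightharpoonup v$ and $\psi(v^k)\to\psi(v)$ imply $v^k\to v$.*

*In particular, $\frac12\|\cdot-x^g\|^2$ generates an admissible regularizer on $X$ if and only if $X$ is reflexive, strictly convex and has the Kadec–Klee property. In that case it does so on every nonempty closed convex subset of $X$.*

*Proof.* For $g_\psi$, condition $(G_1)$ is (ii). By weak lower semicontinuity, a sequence $v^k\rightharpoonup v$ satisfies $\min_{[v^k,v]}\psi\to\psi(v)$. Hence $(G_2)$ is (iii). Since (i) implies weak coercivity, Theorem 3.10 reduces the proof to showing that admissibility implies (i).

Assume that $g_\psi$ is admissible and that $K$ is not a singleton. By Theorem 3.9, $g_\psi$ is stable. Taking $\mathcal C=\{K\}$ shows that all minimizing sequences of $\psi$ converge to its unique minimizer $p$. Thus we can choose $z\ne p$ and $r\in(\psi(p),\psi(z))$ such that $A=\{\psi\le r\}$ is bounded.

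Suppose that a net $\{x_i\}$ in $A$ converges weak\* to some $\xi\in X^{**}\setminus X$. It lies eventually in each of the sets
$$\big\{x\in K:\langle u,x\rangle\le\max\{\langle u,z\rangle,\langle\xi,u\rangle\}+1\big\},\qquad u\in X^*.$$
By scaling $u$ and weak\* separation, their intersection is $K\cap[z,\xi]=\{z\}$. Since $g_\psi(x_i,z)\ge0$, stability forces the net to converge in norm, contrary to $\xi\notin X$. Hence the bounded closed convex set $A$ is weakly compact. For $R\ge r$, convexity gives
$$\{\psi\le R\}\subset p+\frac{R-\psi(p)}{r-\psi(p)}(A-p),$$
and (i) follows.

For the squared norm on $X$, conditions (i)–(iii) are the three stated properties of $X$, and they pass to closed convex subsets. ∎

**Corollary 3.12.** *Let $K$ be a closed convex subset of a reflexive Banach space $X$. Let $G:K\to X^*$ be norm-to-weak continuous and bounded on bounded sets, and suppose that $\langle G(x),x-z\rangle\to\infty$ as $\|x\|\to\infty$, for each $z\in K$. Then $g(x,y)=\langle G(x),y-x\rangle$ is admissible if and only if*

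(i) *$G$ is strictly pseudomonotone: if $x\ne y$ and $\langle G(x),y-x\rangle\ge0$, then $\langle G(y),y-x\rangle>0$;*

(ii) *$G$ is of class $(S_+)$: if $v^k\rightharpoonup v$ and $\limsup_k\langle G(v^k),v^k-v\rangle\le0$, then $v^k\to v$.*

*Proof.* The hypotheses make $g$ a weakly coercive regularizer with $\hat g=\min\{g,0\}$. So (i) and (ii) are $(G_1)$ and $(G_2)$. ∎

### 3.3. Quasimonotone problems

Without the inclusion in $(B_3)$, trajectories may oscillate. Take $K=\mathbb R$, $\psi(x)=x^2/2$ and $f(x,y)=(x-1)^2(x-2)(y-x)$. This bifunction is quasimonotone, and $2$ is a dual solution. The regularized solutions are the roots of $(x-1)^2(x-2)+\varepsilon x$, which accumulate at both $1$ and $2$ as $\varepsilon\downarrow0$. For strong potentials, however, one natural selection always converges.

**Theorem 3.13.** *Let $g=g_\psi$ for a strong potential $\psi$. Let $f$ be quasimonotone and satisfy $(B_1)$ and $(B_2)$, and suppose that $SDEP(K,f)\ne\emptyset$. Then*

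a) *for each $\varepsilon>0$, the set $SEP(K,f_\varepsilon)$ is nonempty, and $\psi$ has exactly one minimizer $x(\varepsilon)$ on it;*

b) *$x(\varepsilon)$ converges to a solution of $EP(K,f)$ as $\varepsilon\downarrow0$.*

*Proof.* Fix $z\in SDEP(K,f)$. A solution $x$ of a regularized problem minimizes $\psi$ on $H(x)$, so $\psi(x)\le\psi(z)$. Let $x'$ be another regularized solution, possibly for a different parameter. By quasimonotonicity we may assume that $x'\in H(x)$. Then $[x,x']_{1/2}\in H(x)$, and (3) gives
$$2\kappa\,d(x,x')^2\le|\psi(x)-\psi(x')|. \tag{12}$$

Next we show that $EP(K',f_\varepsilon)$ is solvable on every nonempty sublevel set $K'=\{\psi\le r\}$. Working in $K'$, take an ultra-subnet $\{x_i\}$ of the net supplied by Proposition 2.6, and define $L$ and $C$ by (6). Put $\rho=\lim_i\psi(x_i)$. The set $L$ is convex, and $\psi\ge\rho$ on $L$ by (7). There are two cases.

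- If $x_i\in L$ eventually, then (3) gives $\kappa d(x_i,x_j)^2\le\frac12\psi(x_i)+\frac12\psi(x_j)-\rho$ for large $i,j$. The net is Cauchy, so it converges.
- If $x_i\notin L$ eventually, then $C\subset H(x_i)$ eventually, and thus $C\subset L$. So (5) holds, and the net converges by Lemma 3.3.a) and Proposition 3.6.a).

The limit $x$ solves $EP(K',f_\varepsilon)$ by $(B_1)$. If $\psi(x)<r$, it also solves $EP(K,f_\varepsilon)$. Indeed, for $y\in K$ and small $t>0$ we have $[x,y]_t\in K'$, and hence
$$0\le f_\varepsilon(x,[x,y]_t)\le tf_\varepsilon(x,y).$$

a) Take $r=\psi(z)+1$. Then $\psi(x)\le\psi(z)<r$, so $SEP(K,f_\varepsilon)\ne\emptyset$. This set is closed, and by (12) every minimizing sequence of $\psi$ in it is Cauchy. The minimizer therefore exists and is unique.

b) Let $0<\varepsilon'<\varepsilon$, $x'=x(\varepsilon')$ and $r=\psi(x')$. Take a solution $x$ of $EP(K',f_\varepsilon)$. If $\psi(x)<r$, it solves $EP(K,f_\varepsilon)$, as shown above. If $\psi(x)=r$, then (12), applied in $K'$, gives $x=x'$. For $y\notin K'$ we then have $f_\varepsilon(x,y)\ge f_{\varepsilon'}(x',y)\ge0$, so again $x$ solves $EP(K,f_\varepsilon)$. In both cases,
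$$\psi(x(\varepsilon))\le\psi(x(\varepsilon'))\le\psi(z).$$
Thus $\psi(x(\varepsilon))$ has a finite limit as $\varepsilon\downarrow0$. By (12) and completeness, $x(\varepsilon)$ converges. Its limit solves (1), because $f(x(\varepsilon),y)\ge-\varepsilon b(y)$ for all $y$. ∎

### 3.4. Application to multivalued variational inequalities

Let $K$ be a closed convex subset of a Banach space $X$, and let $F:K\to2^{X^*}$. Problem $VI(K,F)$ asks for $x\in K$ and $u\in F(x)$ such that $\langle u,y-x\rangle\ge0$ for all $y\in K$. We call $x$ a *$\delta$-solution* if this holds with $-\delta$ in place of $0$. The operator $F$ is *pseudomonotone* if $\langle u,y-x\rangle\ge0$ for some $u\in F(x)$ implies $\langle v,y-x\rangle\ge0$ for all $v\in F(y)$.

With the duality mapping $J=\partial(\frac12\|\cdot\|^2)$ and a guess $x^g\in X$, put
$$F_\varepsilon(x):=F(x)+\varepsilon J(x-x^g).$$

**Corollary 3.14.** *Let $X$ be reflexive and strictly convex, with the Kadec–Klee property. Let $F$ be pseudomonotone and norm-to-weak upper semicontinuous, with nonempty convex weakly compact values. Suppose that $VI(K,F)$ is solvable. Then*

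a) *$VI(K,F_\varepsilon)$ is solvable for every $\varepsilon>0$;*

b) *if $x^k$ is a $\delta_k$-solution of $VI(K,F_{\varepsilon_k})$, where $0<\varepsilon_k\to0$ and $0\le\delta_k/\varepsilon_k\to0$, then $\{x^k\}$ converges in norm to the solution of $VI(K,F)$ nearest to $x^g$.*

*Proof.* Put $f(x,y)=\max_{u\in F(x)}\langle u,y-x\rangle$ and $\psi=\frac12\|\cdot-x^g\|^2$. Then $f$ is pseudomonotone and satisfies $(B_2)$. By the minimax theorem, $SEP(K,f)$ is the solution set of $VI(K,F)$.

To check $(B_1)$, let $x^n\to x$. The image under $F$ of the compact set $\{x,x^1,x^2,\dots\}$ is weakly compact, hence bounded. For $\eta>0$ and large $n$, upper semicontinuity gives $\langle u,y-x\rangle<f(x,y)+\eta$ for all $u\in F(x^n)$. Therefore $\limsup_nf(x^n,y)\le f(x,y)$.

By Corollary 3.11, $g_\psi$ is admissible. Take $x\in SEP(K,f+\varepsilon g_\psi)$. Testing at $x+t(y-x)$, dividing by $t$ and letting $t\downarrow0$, we get
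$$\max_{w\in F_\varepsilon(x)}\langle w,y-x\rangle\ge0\quad\forall y\in K.$$
Since $F_\varepsilon(x)$ is convex and weakly compact, the minimax theorem gives a).

Finally, $\langle j,y-x\rangle\le g_\psi(x,y)$ for every $j\in J(x-x^g)$. So the sequence in b) is a trajectory of $f$, and it converges to the minimizer of $\psi$ on the solution set. ∎
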